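\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{How to project onto extended second order cones:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Formulas for the projections onto the two extended second order cones were found by O. P. Ferreira and S. Z. N\'emeth in [O. P. Ferreira and S. Z. N\'emeth. {\it How to project onto extended second order cones}. J. Global Optim., 70(4):707--718, 2018]. Their theorem has three cases, the last of which involves a piecewise linear equation. In this note we deduce the whole theorem from a single identity with a parameter in $[0,1]$. The three cases correspond to the two endpoints and the interior of this interval. The only results used without proof are the Cauchy--Schwarz inequality and the intermediate value theorem. We also solve the piecewise linear equation in closed form.
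\end{abstract}

\section{Introduction}

The second order cone, or Lorentz cone, is one of the basic cones of convex optimization \cite{AG}, and many algorithms rely on the explicit formula for the projection onto it \cite[Proposition 3.3]{FLT}. N\'emeth and Zhang generalized it to a pair of cones $L$, $M$ (see Definition~\ref{def:cones}) in their work on mixed complementarity problems and variational inequalities \cite{NZ15,NZ16}. The Lyapunov ranks of these cones were computed by Sznajder \cite{Sz}.

Ferreira and N\'emeth determined the projections onto $L$ and $M$ in \cite[Theorem 2]{FN}. Their proof, the only published one that we know, starts from the unknown projections and works out what they must be. It rests on the duality of $L$ and $M$, on both implications of Moreau's decomposition theorem \cite{Mo}, and on a description of the complementarity set of $L$, obtained from the equality case of the Cauchy--Schwarz inequality. Two cases are shown to be equivalent to the vanishing of a component of one of the projections, and the third is reached by exclusion. The piecewise linear equation of the third case is also studied separately, by means of subgradients \cite[Proposition 2]{FN}. Ferreira, Gao and N\'emeth \cite{FGN} later followed the same plan for the monotone extended second order cone, where they found the unknown parameter by isotonic regression.

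In this note we argue in the opposite direction. We take the expressions of the third case of \cite[Theorem 2]{FN}, replace their parameter $\lambda$ by $t=1/(\lambda+1)$, and let $t$ run through the closed interval $[0,1]$ without imposing any equation on it. For every $t$ this writes the given point $(z,w)$ as $a_t-b_t$ with $a_t\in L$. What remains is to make $b_t$ belong to $M$ and be orthogonal to $a_t$, and one real function $h$ governs both requirements:
\[
b_t\in M\iff h(t)\ge0,\qquad\qquad \langle a_t,b_t\rangle=t\|w\|h(t).
\]
The three cases of the theorem are then the choices $t=1$, $t=0$ and $h(t)=0$. Moreover, every term of $h$ is nondecreasing in $t$, so the existence and uniqueness of the zero need no estimates. The duality of the cones, the description of the complementarity set, the converse implications and the subgradients all drop out. Of Moreau's theorem there remains only the expansion of a square, which we include.

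The formulas are of course due to Ferreira and N\'emeth, and for $h(t)=0$ our computation of $\langle a_t,b_t\rangle$ is the sufficiency half of \cite[Proposition 1]{FN}. Reducing a projection to a monotone equation for a threshold is a standard device too, familiar from the simplex and from epigraphs \cite{HWC,DST}, \cite[Chapter 6]{Be}. Our contribution is the observation that the two relations displayed above prove all the assertions of the theorem together.

The note is organized as follows. Section 2 collects the notation. Section 3 contains the complete proof. In Section 4, which is not needed for that proof, we compute the parameter by sorting. We close with some remarks.

\section{Preliminaries}

Let $p,q$ be positive integers. The spaces $\R^p$, $\R^q$ and $\R^p\times\R^q$ carry their standard scalar products and Euclidean norms. If a set $C$ has a unique point nearest to $c$, then this point is denoted by $P_C(c)$ and called the \emph{projection} of $c$ onto $C$.

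Inequalities between vectors are understood coordinatewise, and $e:=(1,\dots,1)\in\R^p$. For $x\in\R^p$, the vectors $x^+$ and $x^-$ have coordinates $\max(x_i,0)$ and $\max(-x_i,0)$, respectively. Thus,
\begin{equation}\label{eq:pm}
x^+\ge0,\qquad x^-\ge0,\qquad x^+-x^-=x,\qquad \langle x^+,x^-\rangle=0.
\end{equation}
The following cones were introduced in \cite{NZ15}.

\begin{definition}\label{def:cones}
The extended second order cones are
\begin{align*}
L&:=\{(x,u)\in\R^p\times\R^q~:~x\ge\|u\|e\},\\
M&:=\{(y,v)\in\R^p\times\R^q~:~y\ge0,~\langle e,y\rangle\ge\|v\|\}.
\end{align*}
\end{definition}

\section{Proof of the projection formulas}

We begin with the test by which the projections will be recognized. It is the elementary implication of Moreau's theorem \cite{Mo}, with its usual proof.

\begin{proposition}\label{pr:test}
If $a\in L$, $b\in M$ and $\langle a,b\rangle=0$, then $P_L(a-b)=a$ and $P_M(b-a)=b$.
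\end{proposition}

\begin{proof}
For all $(x,u)\in L$ and $(y,v)\in M$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:acute}
\langle x,y\rangle+\langle u,v\rangle\ge\|u\|\langle e,y\rangle-\|u\|\|v\|\ge0.
\end{equation}
Hence, for every $c\in L$,
\[
\|c-(a-b)\|^2=\|c-a\|^2+2\langle c,b\rangle+\|b\|^2\ge\|b\|^2,
\]
with equality exactly when $c=a$. This is the first assertion. The second follows by exchanging $(L,a)$ and $(M,b)$.
\end{proof}

We can now prove the theorem of Ferreira and N\'emeth \cite[Theorem 2]{FN}.

\begin{theorem}\label{th:main}
The following statements hold for every $(z,w)\in\R^p\times\R^q$.
\begin{enumerate}
\item If $z^+\ge\|w\|e$, then $P_L(z,w)=(z^+,w)$ and $P_M(-z,-w)=(z^-,0)$.
\item If $\langle z^-,e\rangle\ge\|w\|$, then $P_L(z,w)=(z^+,0)$ and $P_M(-z,-w)=(z^-,-w)$.
\item If $z^+\not\ge\|w\|e$ and $\langle z^-,e\rangle<\|w\|$, then exactly one $\lambda>0$ satisfies
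\begin{equation}\label{eq:lambda}
\lambda\|w\|=\left\langle e,[(\lambda+1)z-\|w\|e]^-\right\rangle,
\end{equation}
and for this $\lambda$ we have
\begin{align}
P_L(z,w)&=\left(\left[z-\frac{\|w\|}{\lambda+1}e\right]^++\frac{\|w\|}{\lambda+1}e,~\frac{1}{\lambda+1}w\right),\label{eq:PL}\\
P_M(-z,-w)&=\left(\left[z-\frac{\|w\|}{\lambda+1}e\right]^-,~-\frac{\lambda}{\lambda+1}w\right).\label{eq:PM}
\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
Put $r:=\|w\|$ and, for $t\in[0,1]$,
\begin{gather*}
a_t:=\left([z-tre]^++tre,~tw\right),\qquad b_t:=\left([z-tre]^-,~-(1-t)w\right),\\
h(t):=\left\langle e,[z-tre]^-\right\rangle-(1-t)r.
\end{gather*}
By \eqref{eq:pm} and Definition~\ref{def:cones}, we have $a_t-b_t=(z,w)$ and $a_t\in L$, while $b_t\in M$ if and only if $h(t)\ge0$. Also,
\[
\langle a_t,b_t\rangle=tr\left\langle e,[z-tre]^-\right\rangle-t(1-t)r^2=t\,r\,h(t).
\]
Thus, Proposition~\ref{pr:test} gives $P_L(z,w)=a_t$ and $P_M(-z,-w)=b_t$ whenever
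\begin{equation}\label{eq:key}
h(t)\ge0\qquad\mbox{and}\qquad t\,r\,h(t)=0.
\end{equation}
\begin{enumerate}
\item Take $t=1$, and note that $h(1)=\langle e,[z-re]^-\rangle\ge0$. By hypothesis, either $r=0$, or else $z\ge re$ and so $h(1)=0$. Either way \eqref{eq:key} holds, $a_1=(z^+,w)$ and $b_1=(z^-,0)$.

\item Take $t=0$. The hypothesis reads $h(0)\ge0$, so \eqref{eq:key} holds, and $a_0=(z^+,0)$, $b_0=(z^-,-w)$.

\item The second hypothesis gives $r>0$ and $h(0)<0$. The first gives $z_i<r$ for some $i$, so $h(1)>0$. Since
\[
h(t)=tr-r+\sum_{i=1}^p\max(tr-z_i,0)
\]
is continuous and strictly increasing, it has exactly one zero $t\in(0,1)$, and this zero satisfies \eqref{eq:key}. The substitution $t=1/(\lambda+1)$ is a bijection between $\lambda>0$ and $t\in(0,1)$. It turns the equation $h(t)/t=0$ into \eqref{eq:lambda}, and $a_t$, $b_t$ into the right hand sides of \eqref{eq:PL}, \eqref{eq:PM}.\qedhere
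\end{enumerate}
\end{proof}

The first remark below shows that the duality of the two cones, which the proof in \cite{FN} takes from \cite{NZ15}, is a consequence of the argument. The second one treats the second order cone.

\begin{remark}
Let $L^*:=\{c~:~\langle c,a\rangle\ge0\mbox{ for all }a\in L\}$. By \eqref{eq:acute}, $M\subset L^*$. Conversely, let $c\in L^*$. The three cases above cover all points, so $-c=a-b$ with $a\in L$, $b\in M$ and $\langle a,b\rangle=0$. Then $0\le\langle c,a\rangle=-\|a\|^2$, whence $c=b\in M$. Therefore $L^*=M$, and in the same way $M^*=L$.
\end{remark}

\begin{remark}
For $p=1$, item 3 is the case $|z|<r$. At the zero of $h$ we have $\max(tr-z,0)=(1-t)r>0$. Hence $z<tr=(z+r)/2$, and $a_t$ becomes the classical expression
\[
P_L(z,w)=\frac{z+\|w\|}{2}\left(1,~\frac{w}{\|w\|}\right).
\]
\end{remark}

\section{A sorting method for projecting}

In this section we give an explicit solution of \eqref{eq:key}, valid in all three cases. We keep the notation of the proof of Theorem~\ref{th:main}. Since $P_L(z,0)=(z^+,0)$ and $P_M(-z,0)=(z^-,0)$, we may suppose that $w\ne0$.

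\begin{proposition}\label{pr:sort}
Let $w\neq0$, let $s_k$ be the sum of the $k$ smallest coordinates of $z$, with $s_0:=0$, and let
\[
\tau:=\min_{0\le k\le p}\frac{\|w\|+s_k}{k+1}.
\]
Then
\[
P_L(z,w)=\left([z-\tau^+e]^++\tau^+e,~\frac{\tau^+}{\|w\|}w\right),\qquad P_M(-z,-w)=P_L(z,w)-(z,w),
\]
where $\tau^+:=\max(\tau,0)$. In item 3 of Theorem~\ref{th:main}, the positive solution of \eqref{eq:lambda} is $\lambda=\|w\|/\tau-1$.
\end{proposition}

\begin{proof}
The sum of the positive parts of the numbers $tr-z_i$ is the largest of their sums over subsets of the indices. Among the subsets with $k$ elements, the largest sum is $ktr-s_k$. Therefore,
\[
h(t)=\max_{0\le k\le p}\,(k+1)\left(tr-\frac{r+s_k}{k+1}\right),
\]
so $h(t)$ has the same sign as $tr-\tau$. The term $k=0$ shows that $\tau\le r$, so $t:=\tau^+/r$ lies in $[0,1]$. If $\tau\ge0$, then $h(t)=0$. If $\tau<0$, then $t=0$ and $h(t)>0$. Thus \eqref{eq:key} holds, and the projections are $a_t$ and $b_t=a_t-(z,w)$. In item 3, the zero of $h$ is $1/(\lambda+1)$, which gives $\tau=r/(\lambda+1)$.
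\end{proof}

Formulas of this kind are well known. The number $\tau$ is the value that the max-min formula of isotonic regression \cite[Chapter 1]{RWD} assigns to the root of a simple tree order, with datum $\|w\|$ at the root and data $z_1,\dots,z_p$ at the leaves. Passing from $(z,w)$ to $(z,\|w\|)$ is the idea of \cite[Lemma 7]{FGN}, and enforcing nonnegativity by taking positive parts is the content of \cite[Theorem 1]{NN}. A similar sorting formula for the epigraph of the $\ell_\infty$ norm appears in \cite{DST}. None of these results is used in the proof above.

\section*{Final remarks}

Projecting onto the extended second order cones comes down to \eqref{eq:key}, a complementarity problem in one real variable with a monotone function. Ferreira and N\'emeth solve \eqref{eq:lambda} by semi-smooth Newton and Picard iterations. By Proposition~\ref{pr:sort}, one sort of the coordinates of $z$ suffices instead, and both projections are obtained in $O(p\log p+q)$ operations.

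The proof of Theorem~\ref{th:main} does not presuppose that the projections exist, and it uses nothing about $\R^q$ except its scalar product. It therefore remains valid, word for word, when $\R^q$ is replaced by any real inner product space, complete or not.

\end{document}
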